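# How Far AR(2) Mixtures Reach: Bispectra, Trispectra and the Time Domain

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gao et al. (2020) justify modeling a signal as a sum of independent AR(2) sources by approximating its spectrum, and they leave open whether the process itself is approximated. We study this question for sources with i.i.d., possibly non-Gaussian, innovations. Spectral approximation extends by exactly one order. With $J$ sources, one prescribed phase in each of $J$ equal bands, and fourth moment at most $K$, a Lipschitz spectrum and bispectrum can be fitted simultaneously with uniform error $O(J^{-1/2}+1/\log K)$. This worst-case rate is optimal, even with free phases. Trispectra cannot all be fitted: the order-$k$ polyspectra of AR($p$) mixtures have dense linear span if and only if $k\le p+1$. In the time domain, a non-Gaussian linear process with finite variance and almost everywhere positive spectrum is a limit in law of AR($p$) mixtures only if it is a single AR($p$) process. For linear processes with sparse three-point innovations we find the exact limit of the best mean-square error under stationary couplings, and one source does as well as any number. It follows that every spectral density belongs to a linear process of whose variance AR($p$) mixtures explain an arbitrarily small fraction.

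## 1. Introduction

This paper asks which features of a stationary signal can be reproduced by a sum of independent autoregressive oscillators. Such sums are the latent layer of the evolutionary state-space model (E-SSM) of Gao et al. (2020), in which each frequency band of a local field potential receives one AR(2) source. Their Theorem 2 states that any continuous spectrum is approximated as the bands are refined. In their concluding remarks they caution that this need not imply approximation of the process, and they leave the time domain for future work.

A simple example shows what is at stake. Write $\kappa_{abcd}=\operatorname{cum}(Y_a,Y_b,Y_c,Y_d)$. We will see that every sum of independent AR(2) sources with i.i.d. innovations and finite fourth moments satisfies

$$\kappa_{0124}+2\kappa_{1123}=\kappa_{1222}+\kappa_{0133}+\kappa_{1114},\tag{1.1}$$

whatever the number of sources, their roots and their innovation laws. Now take $Y_t=\zeta_t+a\zeta_{t-1}$ with $\zeta$ i.i.d. Every term of (1.1) vanishes except $\kappa_{1222}=a^3\kappa_4(\zeta)$. If this is nonzero, adding sources never removes the discrepancy. Third-order cumulants, in contrast, obey no identity of this kind.

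Later work has made the phases and the number of sources data-adaptive (Granados-Garcia et al., 2022) and has split ARMA spectra into root-specific components (Soto-Vásquez et al., 2026). These results concern second moments. The closure theorems of Bickel and Bühlmann (1997) concern laws, but they treat a single linear process of unbounded order. We know of no corresponding theory for arbitrarily many sources of fixed order.

We make four contributions. (1) We extend AR(2) approximation to the bispectrum, with the sharp rate in both the number of sources and the fourth moment. (2) At every order we find all continuous linear constraints on the polyspectra of AR($p$) mixtures. (3) We show that the constraints survive limits in law, and we determine which non-Gaussian linear processes with almost everywhere positive spectrum are such limits. (4) We compute the best mean-square approximation of a linear process in the sparse limit, both for i.i.d. and for merely uncorrelated source innovations.

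## 2. Autoregressive Mixtures

### 2.1 Sources and mixtures

All processes are real, centered and strictly stationary. Unmarked integrals over a circle or torus use normalized Haar measure. Constants $c,C>0$ are absolute and may change from line to line. An *AR($p$) filter* is

$$H(z)=\sum_{t\ge0}h_tz^t=\frac1{\Phi(z)},\qquad \Phi(z)=\prod_{i=1}^p(1-\lambda_iz),\qquad|\lambda_i|<1,$$

where $\Phi$ has real coefficients and $\lambda_i=0$ is allowed. We put $h_t=0$ for $t<0$. With $B$ the backshift, $\Phi(B)h_t=0$ for $t\ge1$. Let $\mathcal V_p$ be the set of all time shifts of all such sequences $h$.

An *AR($p$) source* is $h*\eta$, where $\eta$ is i.i.d. with finite variance. An *AR($p$) mixture* is a finite sum of independent sources, with the weights absorbed into the innovations. In a *weak mixture* the sources are still independent, but each $\eta$ need only be a stationary white noise. An AR(2) source with $\lambda_{1,2}=re^{\pm i\theta}$ has *phase* $\theta\in[0,\pi]$.

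The E-SSM uses Gaussian innovations. Other laws are needed for a nonzero bispectrum, and allowing them strengthens our negative results.

### 2.2 Polyspectra and Schur polynomials

Let $\mathbb T_k=\{z\in\mathbb C^k:|z_i|=1,\ z_1\cdots z_k=1\}$. The polyspectrum $f_Y^{(k)}$, when it exists, is defined by

$$\int_{\mathbb T_k}f^{(k)}_Y\,\bar z_1^{\,t_1}\cdots\bar z_k^{\,t_k}=\operatorname{cum}(Y_{t_1},\dots,Y_{t_k}).$$

For $k=2,3,4$ it is the spectrum $f_Y$, the bispectrum and the trispectrum. Polyspectra add over independent sources, and a source has polyspectrum $\kappa_k(\eta)\prod_iH(z_i)$. Let $\mathcal C_k$ be the space of continuous symmetric functions on $\mathbb T_k$ with real Fourier coefficients, under the uniform norm.

Our starting point is that $\mathbb T_k$ is the maximal torus of $SU(k)$. Let $\mathcal P_k$ be the set of partitions $\mu_1\ge\dots\ge\mu_k=0$. Write $|\mu|=\sum\mu_i$, and let $\ell(\mu)$ be the number of nonzero parts. Put $\delta=(k-1,\dots,0)$ and $A(z)=\prod_{i<j}(z_i-z_j)$. We use two classical facts about the Schur polynomials $s_\mu=\det(z_i^{\mu_j+\delta_j})/A$ (Macdonald, 1995; Bump, 2013).

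First, the $s_\mu$ with $\mu\in\mathcal P_k$ are the irreducible characters of $SU(k)$, and they are orthonormal on $\mathbb T_k$ for the weight $|A|^2/k!$. The corresponding coefficients of a symmetric function $F$ are

$$\Delta_\mu(F)=\int FA\,\bar z^{\,\mu+\delta}.\tag{2.1}$$

Second, Cauchy's identity gives

$$\prod_{i=1}^kH(z_i)=\sum_{\ell(\mu)\le\min(p,k)}s_\mu(\lambda_1,\dots,\lambda_p)\,s_\mu(z),\tag{2.2}$$

with uniform convergence when terms are grouped by $|\mu|$.

For a homogeneous polynomial $P$ in finitely many variables $x_t$, let $P[Y]$ be obtained by replacing each monomial $x_{t_1}\cdots x_{t_k}$ with $\operatorname{cum}(Y_{t_1},\dots,Y_{t_k})$. Expanding $A$ in (2.1) shows that

$$\Delta_\mu(f_Y^{(k)})=D_\mu[Y],\qquad D_\mu(x)=\det(x_{\mu_i-i+j})_{i,j=1}^k.\tag{2.3}$$

## 3. Theory

We begin with the positive result. All proofs are in the Supplementary File.

Let $\mathcal L$ be the class of processes with finite third moments whose spectrum and bispectrum are bounded by 1 and are 1-Lipschitz in the angular frequencies. The *mesh* $\xi$ of phases $\theta_1<\dots<\theta_J$ is the largest gap in the list $0,\theta_1,\dots,\theta_J,\pi$.

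**Theorem 1.** *Let $J\ge1$ and $2\le K\le\infty$.*

*(a) Prescribe $J$ phases with mesh $\xi$. For every $Y\in\mathcal L$ there is an AR(2) mixture $Q$, using each prescribed phase at most once and no others, such that $EQ_0^4\le K$ and*

$$\|f_Y-f_Q\|_\infty+\|f^{(3)}_Y-f^{(3)}_Q\|_\infty\le C\Big(\xi^{1/2}+\frac1{\log K}\Big).$$

*(b) There is $Y\in\mathcal L$, depending on $J$ and $K$, such that every AR(2) mixture of at most $J$ sources with $E|Q_0|^3<\infty$ and $EQ_0^4\le K$ satisfies*

$$\|f^{(3)}_Y-f^{(3)}_Q\|_\infty\ge c\Big(J^{-1/2}+\frac1{\log K}\Big).$$

With one phase in each of $J$ equal bands, $\xi\le2\pi/J$ and the bounds match. In the worst case, accuracy $\epsilon$ therefore costs $\Theta(\epsilon^{-2})$ sources and a fourth moment of $\exp\Theta(1/\epsilon)$. Part (b) allows arbitrary roots, so freeing the phases does not improve the rate.

The next theorem shows that approximation stops at the third order.

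**Theorem 2.** *Let $k\ge2$ and $p\ge1$. The closed linear span in $\mathcal C_k$ of the polyspectra of AR($p$) mixtures with finite $k$th moments is*

$$\{F\in\mathcal C_k:\ \Delta_\mu(F)=0\text{ for all }\mu\in\mathcal P_k\text{ with }\ell(\mu)>p\}.$$

*It equals $\mathcal C_k$ if $k\le p+1$ and has infinite codimension otherwise. For odd $k$ it is also the closure of the set of these polyspectra.*

Convergence in law does not imply convergence of cumulants, so Theorem 2 alone does not exclude approximation of the process. The next result needs no bound on the moments of the approximants.

**Theorem 3.** *Suppose a sequence of AR($p$) mixtures converges to $Y$ in finite-dimensional distributions.*

*(a) If $E|Y_0|^k<\infty$, then $P[Y]=0$ for every homogeneous $P$ of degree $k$ that vanishes on $\mathcal V_p$. This includes $D_\mu$ for all $\mu\in\mathcal P_k$ with $\ell(\mu)>p$, and it includes (1.1) when $p=2$ and $k=4$.*

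*(b) Suppose $Y=\psi*\zeta$, where $\zeta$ is i.i.d. and non-Gaussian with unit variance, $\psi\in\ell^2(\mathbb Z)$, and the Fourier transform $\hat\psi$ is nonzero almost everywhere. Then $\psi$ is a multiple of an element of $\mathcal V_p$. Thus $Y$ is itself one AR($p$) source.*

Finally we measure the size of the failure. For $Y$ of unit variance, let $\rho_p(Y)$ be the supremum of $E[Y_0Q_0]$ over all jointly stationary pairs $(Y,Q)$ in which $Q$ has the law of a unit-variance AR($p$) mixture. Define $\rho_p^w(Y)$ in the same way with weak mixtures. After optimal scaling of $Q$, the infimum of $E(Y_0-Q_0)^2$ is $1-\rho_p(Y)^2$, or $1-\rho_p^w(Y)^2$ in the weak case.

Let $\zeta^{(q)}$ be i.i.d., equal to $\pm q^{-1/2}$ with probability $q/2$ each and to $0$ otherwise.

**Theorem 4.** *Fix $p\ge1$.*

*(a) For every $\psi\in\ell^2(\mathbb Z)$ of unit norm,*

$$\lim_{q\to0}\rho_p(\psi*\zeta^{(q)})=\alpha_p(\psi):=\sup_{v\in\mathcal V_p}\frac{|\langle\psi,v\rangle|}{\|v\|_2},$$

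$$\lim_{q\to0}\rho^w_p(\psi*\zeta^{(q)})=\beta_p(\psi):=\sup_{v\in\mathcal V_p}\frac{\int|\hat\psi\,\hat v|}{\|v\|_2}.$$

*Both values are approached with a single source.*

*(b) For every spectral density $f$ with $\int f=1$ and every $\epsilon>0$, some two-sided linear process with bounded i.i.d. innovations has spectrum $f$ and $\rho_p<\epsilon$. For every $\epsilon>0$, some finite moving average of bounded i.i.d. variables has $\rho_p^w<\epsilon$.*

*(c) The infimum of $\rho_p(Y)^2$ over unit-variance moving averages $Y_t=\sum_{s=0}^{N-1}\psi_s\zeta_{t-s}$ with i.i.d. innovations lies between $1/N$ and $200\cdot144^p/N$.*

In part (b), $f$ may itself be an AR(2) spectrum. A perfect spectral fit is then compatible with a relative mean-square error arbitrarily close to 1. In part (c), the value $1/N$ is already achieved by one white noise source.

## 4. A Comparison to Existing Results

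The approximation statements of Gao et al. (2020) and Granados-Garcia et al. (2022) concern $k=2$. Theorems 1 and 2 show that density persists at $k=3$ and fails for every $k\ge4$. Our proofs do not rely on those statements.

Bickel and Bühlmann (1997) found that the closure of autoregressions of unbounded order is very large, and includes Poisson sums of independent copies of stationary processes. Theorem 3 shows that many sources of bounded order cannot substitute for one source of high order. The aggregation literature, surveyed by Leipus et al. (2014), derives limits of sums of random-coefficient autoregressions under specified sampling schemes. Theorem 3 applies to every convergent sequence of mixtures.

Cumulant Yule–Walker equations (see Tang et al., 2026) are also linear relations among cumulants, but they involve the coefficients of a single autoregression. Our relations contain no parameters, which is why they survive summation. Schur polynomials have been used for Toeplitz minors (Bump and Diaconis, 2002) and for powers of autoregressive companion matrices (Vankadara et al., 2021).

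Several proof devices are borrowed:

- Theorem 1(b) uses a nonlinear moving average of the kind studied by Robinson (1977), and a two-index version of the Hankel rank bound from rational approximation (Adamjan, Arov and Krein, 1971).
- Annihilating ridge functions by a differential operator is a standard device (Lin and Pinkus, 1993). Combining such an argument with Marcinkiewicz's theorem follows the Darmois–Skitovich tradition (Kagan, Linnik and Rao, 1973). Theorem 3(b) is related to the uniqueness of non-Gaussian linear representations (Lii and Rosenblatt, 1982).
- Theorem 4 uses a form of the single-large-jump principle, a translation argument for exponential sums (cf. Borwein and Erdélyi, 2000), the Takenaka–Malmquist expansion, and the Rudin–Shapiro sequence (Rudin, 1959).

## 5. Examples

### 5.1 A first-order moving average

Let $Y_t=\zeta_t+a\zeta_{t-1}$ with $\zeta$ i.i.d. and $E\zeta_0^4<\infty$. After rescaling, Theorem 1 fits its spectrum and bispectrum to any accuracy. The coefficients in (1.1) have total absolute value 6. Hence every AR(2) mixture with finite fourth moment has

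$$\|f_Y^{(4)}-f_Q^{(4)}\|_{L^1}\ge|a^3\kappa_4(\zeta)|/6.$$

### 5.2 A white noise that needs many sources

With independent symmetric signs $\zeta_t$, let

$$Y_t=\tfrac13\big(\zeta_t+n^{-1}\zeta_{t-n}\zeta_{t-2n}\big).\tag{5.1}$$

One source reproduces its flat spectrum exactly. Section S2 shows that at least $(n+1)^2/4$ sources are needed to bring the relative uniform error of the bispectrum below $1/6$.

### 5.3 Gaussian signals

A unit-variance Gaussian process with spectral density $f$ has $\rho_2=1$. Indeed, Step 1 of Section S1 shows that spectra of Gaussian AR(2) mixtures are $L^1$-dense among spectral densities. Filtering one Gaussian white noise by $\sqrt f$ and by $\sqrt{f_Q}$, as in Gray, Neuhoff and Shields (1975), gives mean-square error $\int(\sqrt f-\sqrt{f_Q})^2\le\|f-f_Q\|_{L^1}$.

## 6. Concluding remarks

For Gaussian signals, a good spectral fit by independent AR(2) sources yields a good approximation of the process. For non-Gaussian signals it need not. Since any Lipschitz spectrum and bispectrum can be fitted when the number of sources and the kurtosis are unrestricted, identity (1.1) is a natural lowest-order diagnostic.

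We have not studied the sampling theory of that diagnostic. We also leave open a full description of the nonlinear processes in the closure, and the sign constraints that separate polyspectra of even order from their linear span.

## Supplementary File

### S1. Proof of Theorem 1(a)

Let $L=\lfloor c_0\min(\xi^{-1/2},\log K)\rfloor$, where $c_0$ is a small absolute constant. If $L=0$, then $Q=0$ suffices. Assume $L\ge1$, so that $\xi\le c_0^2$. Odd-indexed phases will carry the spectrum and even-indexed phases the bispectrum. With $U_a(\cos\theta)=\sin((a+1)\theta)/\sin\theta$, write

$$u_\mu(r,\theta)=s_\mu(re^{i\theta},re^{-i\theta})=r^{|\mu|}U_{\mu_1-\mu_2}(\cos\theta).$$

The functions $U_a(\cos\theta)$ are orthonormal for $d\nu=(2/\pi)\sin^2\theta\,d\theta$ on $[0,\pi]$.

*Step 1: the spectrum.* Put $d=\xi^{2/3}$ and $r=1-d\ge1/2$. By (2.2) with $p=k=2$,

$$G(\omega,\theta):=\frac{1-r^2}{|1-re^{i(\omega-\theta)}|^2\,|1-re^{i(\omega+\theta)}|^2}=\sum_{a\ge0}r^aU_a(\cos\omega)U_a(\cos\theta).$$

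Thus $\int G\,d\nu(\theta)=1$. For $\omega,\theta\in[0,\pi]$ we have $\sin\theta\le2\sin\frac{\omega+\theta}2$. Since $|1-re^{ix}|^2=d^2+4r\sin^2(x/2)$, it follows that $G\sin^2\theta\le Cd/(d^2+(\omega-\theta)^2)$. Therefore

$$\Big|\int G(\omega,\theta)f_Y(\theta)\,d\nu(\theta)-f_Y(\omega)\Big|\le Cd\log(2/d).$$

The function $G$ is even and periodic in $\theta$. Interpolate it linearly in $\theta$ at the nodes $\pm\theta_j+2\pi\mathbb Z$, $j$ odd, whose gaps are at most $4\xi$. The first two $\theta$-derivatives of $\log G$ are $O(d^{-1})$ and $O(d^{-2})$, and $\xi\le d$. So the relative interpolation error is $O(\xi^2/d^2)$.

Integrating the interpolant against $f_Y\,d\nu$ gives $\sum_{j\text{ odd}}a_jG(\omega,\theta_j)$ with $a_j\ge0$. This is the spectrum of a Gaussian mixture, and its error is at most $C\{d\log(2/d)+\xi^2/d^2\}\le C\xi^{1/2}$.

*Step 2: a polynomial target.* Convolve $f_Y^{(3)}$ in each of its two frequencies with a nonnegative even Jackson kernel of degree at most $L$. Then average over permutations of $z_1,z_2,z_3$. The result $T\in\mathcal C_3$ satisfies $\|T\|_\infty\le1$ and $\|T-f_Y^{(3)}\|_\infty\le C/L$.

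On $\mathbb T_3$, a monomial $z_1^sz_2^t$ with $|s|,|t|\le L$ equals a monomial with nonnegative exponents and degree at most $3L$. Hence

$$T=\sum_{\mu\in\mathcal P_3,\ |\mu|\le3L}\tau_\mu s_\mu,\qquad\tau_\mu\in\mathbb R,\qquad\sum\tau_\mu^2\le1.$$

Set $\tau_\mu=0$ for $|\mu|>3L$.

*Step 3: choosing the moduli.* Let $D=6L$ and $m=13D$. For small $c_0$ we have $3\xi m^2\le\pi$. Divide $\{(x,\theta)\}=[0,\pi]^2$ into $m^2$ equal squares. Each open $\theta$-interval of length $\pi/m$ contains at least $m$ even-indexed phases. We can therefore choose one point $(x_j,\theta_j)$ in each square, using distinct even-indexed phases. Put $r_j=(3+\cos x_j)/4$.

Let $F=\sum_{|\mu|\le D}F_\mu u_\mu$ with real coefficients, and let $\|F\|$ be its supremum norm on $[1/2,1]\times[0,\pi]$. Under $r=(3+\cos x)/4$, it is an even trigonometric polynomial of degree at most $D$ in each of $x$ and $\theta$. Bernstein's inequality bounds its oscillation on a square by $(2\pi D/m)\|F\|\le\|F\|/2$. Thus $\|F\|\le2\max_j|F(r_j,\theta_j)|$.

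A polynomial of degree $D$ bounded by 1 on $[-1,1]$ is at most $(|w|+\sqrt{|w|^2+1})^D$ in modulus at a complex point $w$. Taking $w=4r-3$ gives $|F(r,\theta)|\le15^D\|F\|$ for complex $|r|=1$. The $u_\mu$ are orthonormal on $\{|r|=1\}\times[0,\pi]$ for Haar measure times $\nu$, so

$$\Big(\sum F_\mu^2\Big)^{1/2}\le2\cdot15^D\max_j|F(r_j,\theta_j)|.$$

Put $\varepsilon=1/16200$ and apply the Hahn–Banach theorem to the functional $F\mapsto\sum\varepsilon^{-|\mu|}\tau_\mu F_\mu$. We obtain real $w_j$ with

$$\sum_j|w_j|\le W:=2\cdot15^{6L}\varepsilon^{-3L},\qquad\sum_jw_ju_\mu(\varepsilon r_j,\theta_j)=\tau_\mu\quad(|\mu|\le D).$$

Let $H_j$ be the filter with $\lambda_{1,2}=\varepsilon r_je^{\pm i\theta_j}$. The product $\prod_{i\le3}H_j(z_i)$ consists of six geometric series, so its part of degree $n$ is at most $(6\varepsilon)^n$ in modulus. By (2.2),

$$\Big\|\sum_jw_j\prod_{i\le3}H_j(z_i)-T\Big\|_\infty\le W(6\varepsilon)^{6L}=2\cdot8^{-L}.$$

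*Step 4: the innovations.* Let $b=LW$. Give source $j$ innovations distributed as $\operatorname{sgn}(w_j)\,b\,(N_j-EN_j)$, where $N_j$ is Poisson with mean $|w_j|/b^3$. Their second, third and fourth cumulants are $|w_j|/b$, $w_j$ and $b|w_j|$.

Each of these filters has $\|h\|_1\le2$. Together these sources therefore add at most $4/L$ to the spectrum, and their bispectrum is within $C/L$ of $f_Y^{(3)}$. Add the Gaussian sources of Step 1, which have zero bispectrum. The total error is at most $C(\xi^{1/2}+1/L)$. Moreover $EQ_0^4\le16LW^2+C\le e^{CL}\le K$ when $c_0$ is small. ∎

### S2. Proof of Theorem 1(b)

Take $Y$ from (5.1) and put $\gamma=1/(27n)$. This process is white, with variance $(1+n^{-2})/9$.

Expand $E[Y_aY_bY_c]$. Terms of odd degree in $\zeta$ vanish. So do terms with three quadratic factors, because the products $\zeta_t\zeta_{t-n}$ are themselves independent symmetric signs. The remaining terms show that $E[Y_aY_bY_c]$ equals $\gamma$ if $\{a,b,c\}$ is a translate of $\{0,n,2n\}$, and equals zero otherwise. Hence $f_Y^{(3)}$ is $\gamma$ times a sum of six characters. Its norm is $6\gamma$ and its Lipschitz constant is at most $6\sqrt5\,n\gamma<1$, so $Y\in\mathcal L$. Write $\mathcal E=\|f_Y^{(3)}-f_Q^{(3)}\|_\infty$.

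*The number of sources.* For a process $X$, let $c_X(s,t)=\operatorname{cum}(X_0,X_s,X_{s+t})$. Let $M_X$ be the matrix $[c_X(s+s',t+t')]$, with rows $(s,t)$ and columns $(s',t')$ in $\{0,\dots,n\}^2$. Then $M_Y$ is $\gamma$ times a permutation matrix.

For one source $S$,

$$c_S(s,t)=\kappa_3(\eta)\sum_{v\ge0}h_vh_{v+s}h_{v+s+t}.$$

Every column of $M_S$ thus lies in the span of the functions $(s,t)\mapsto x_sy_{s+t}$, where $x$ and $y$ range over the two-dimensional solution space of the AR recurrence. So $\operatorname{rank}M_Q\le4J$.

The characters $z_2^sz_3^{s+t}$ are orthonormal, so the Cauchy–Schwarz inequality gives $\|M_Y-M_Q\|_{\rm op}\le\mathcal E$. If $4J<(n+1)^2$, testing on a vector in the kernel of $M_Q$ yields $\mathcal E\ge\gamma$. Taking $n=\lceil2\sqrt J\rceil$ proves $\mathcal E\ge cJ^{-1/2}$.

*The fourth moment.* Let $K<\infty$, $n=2m+2\ge6$ and $\mu(b)=(n+1+b,b,0)$ for $b\ge0$. In (2.3), the term indexed by a permutation $\sigma$ involves times with $t_1-t_2=n+2+\sigma(1)-\sigma(2)\in[n,n+4]$. For $Y$, this term vanishes unless $t_1-t_2=n$. That forces $\sigma=(1,3,2)$ and then $t_2-t_3=b+2=n$. Hence

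$$\Delta_{\mu(b)}(f_Y^{(3)})=-\gamma\,\mathbf 1\{b=2m\}.$$

For $Q$, (2.2) gives

$$\Delta_{\mu(b)}(f_Q^{(3)})=\sum_j\kappa_3(\eta_j)\,h_{j,n+1}\,y_j^{\,b},\qquad y_j=\lambda_{j,1}\lambda_{j,2}\in(-1,1).$$

Write $Q_0=\sum_iX_i$, where the $X_i$ are the independent terms $h_{j,t}\eta_{j,-t}$. Since $\|h_j\|_\infty\ge1$,

$$\sum_j|\kappa_3(\eta_j)h_{j,n+1}|\le\sum_iE|X_i|^3\le\Big(\sum_iEX_i^2\sum_iEX_i^4\Big)^{1/2}\le K^{3/4}\le K.$$

Let $R(x)=4^{-m}(1-x^2)^{2m}=\sum_bR_bx^b$. It is at most $4^{-m}$ on $[-1,1]$. On the unit circle, $\int|R|=4^{-m}\binom{2m}m=|R_{2m}|\ge1/n$. By (2.1), every $F\in\mathcal C_3$ satisfies

$$\Big|\sum_bR_b\Delta_{\mu(b)}(F)\Big|=\Big|\int FA\,\bar z_1^{\,n+3}\bar z_2R(z_3)\Big|\le6|R_{2m}|\,\|F\|_\infty.$$

With $F=f_Y^{(3)}-f_Q^{(3)}$ we get $\gamma\le6\mathcal E+n4^{-m}K$. Choose an even $n$ with $6\le n\le C\log K$ and $2^n\ge216n^2K$. Then $\mathcal E\ge\gamma/12\ge c/\log K$.

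Of the two choices of $n$, use the one that gives the larger bound. ∎

### S3. Proof of Theorem 2

An AR($k-1$) source is an AR($p$) source for every larger $p$, so we may assume $p\le k-1$. By (2.2) and orthonormality, $\Delta_\mu$ vanishes on the polyspectrum of every source when $\ell(\mu)>p$. This gives one inclusion.

Conversely, let $\Lambda$ be a continuous linear functional on $\mathcal C_k$ that annihilates all these polyspectra. Then

$$\sum_{\ell(\mu)\le p}s_\mu(\lambda)\Lambda(s_\mu)=0\qquad\text{for all }\lambda\in(-1,1)^p.$$

Separating homogeneous parts and using the linear independence of Schur polynomials, we get $\Lambda(s_\mu)=0$ whenever $\ell(\mu)\le p$. By Hahn–Banach, these $s_\mu$ lie in the closed span.

Now regard $F\in\mathcal C_k$ as a class function on $SU(k)$, and convolve it with the normalized powers of $k+\operatorname{Re}\operatorname{tr}g$. These kernels are finite combinations of characters and form an approximate identity. So $F$ is a uniform limit of finite real combinations of those $s_\mu$ for which $\Delta_\mu(F)\ne0$. This gives the other inclusion.

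The set $\mathcal P_k$ has no member with $\ell(\mu)>p$ if $k\le p+1$, and it has infinitely many otherwise. For odd $k$, the cumulant $\kappa_k(\eta)$ can be any real number, so the polyspectra already form a linear space. ∎

### S4. Proof of Theorem 3

Let $P$ be a homogeneous polynomial of degree $k$ on $\mathbb R^d$. Call a random vector *$P$-admissible* if its law lies in the weak closure of the laws of finite sums $\sum_i\eta_iv_i$, with independent scalars $\eta_i$ and fixed vectors satisfying $P(v_i)=0$.

**Lemma 1.** *If $X$ is $P$-admissible with characteristic function $\varphi$, then $P(\partial)\log\varphi=0$ near the origin in the sense of distributions.*

*Proof.* Take a ball about 0 on which $|\varphi-1|<1/4$. The characteristic functions $\varphi_n$ of the approximating sums converge uniformly there. They are therefore eventually zero-free, and their logarithms converge uniformly.

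Each factor of $\varphi_n$ is then zero-free as well, so $\log\varphi_n(u)=\sum_ig_i(\langle u,v_i\rangle)$ with continuous $g_i$. For smooth $g$ we have $P(\partial)g(\langle u,v\rangle)=P(v)g^{(k)}(\langle u,v\rangle)$. Approximating each $g_i$ locally uniformly by smooth functions gives $P(\partial)\log\varphi_n=0$. Let $n\to\infty$. ∎

*Part (a).* Suppose $P$ vanishes on $\mathcal V_p$ and involves the variables indexed by a finite set $I$. For a mixture, $Q_I$ is a mean-square convergent sum of independent innovations times restrictions of elements of $\mathcal V_p$. So $Q_I$, and hence $Y_I$, is $P$-admissible. Under the moment assumption, $\log\varphi$ is $C^k$ near 0. Evaluating Lemma 1 at 0 gives $P[Y]=0$.

Next let $\ell(\mu)>p$ and $x_t=h_{t-s}$. If $s>0$, the last row $(x_{1-k},\dots,x_0)$ of the matrix in (2.3) is zero. If $s\le0$, the recurrence holds at all $t\ge1$. The windows $(x_n,\dots,x_{n+k-1})$ with $n\ge1-p$ then span at most $p$ dimensions, and the first $p+1$ rows are such windows. In both cases $D_\mu(x)=0$.

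For $t_0,\dots,t_p>s$, the polynomial

$$x_s\det(x_{t_i-j})_{i,j=0}^p\tag{S.1}$$

also vanishes on $\mathcal V_p$, because $x_s\ne0$ implies that the recurrence holds at every $t>s$. The choice $p=2$, $s=1$ and $(t_0,t_1,t_2)=(2,3,4)$ gives (1.1).

*Part (b).* Keep $P$ and $I$ as above, and regard $P$ as independent of one extra coordinate. For any finite linear combination $Z$ of the $Y_t$, the argument above shows that $(Y_I,Z)$ is $P$-admissible. Since $\hat\psi\ne0$ almost everywhere, the shifts of $\psi$ have dense span in $\ell^2$. Thus $\zeta_0$ is a mean-square limit of such $Z$, and $(Y_I,\zeta_0)$ is $P$-admissible.

Near the origin, the log characteristic function of this vector has the form $g(w+\langle u,\psi_I\rangle)+G(u)$, where $g$ is the log characteristic function of $\zeta_0$. Applying $\partial_wP(\partial_u)$ gives $P(\psi)\,g^{(k+1)}=0$ near 0 as a distribution.

If $P(\psi)\ne0$, then $g$ is a polynomial near 0. A characteristic function that agrees near 0 with an entire function agrees with it everywhere. By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial is Gaussian. (Both facts are in Lukacs, 1970, Chapter 7.) This contradicts the hypothesis, so $P(\psi)=0$.

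Apply this to (S.1). Whenever $\psi_s\ne0$, the vectors $(\psi_t,\dots,\psi_{t-p})$ with $t>s$ span a proper subspace of $\mathbb R^{p+1}$. If the support of $\psi$ were unbounded below, these nested subspaces would all lie in one hyperplane. Then $\hat\psi$ times a nonzero trigonometric polynomial would vanish, which is impossible.

So, after a shift, $\psi_0\ne0$ and $\psi_t=0$ for $t<0$. Some nonzero real polynomial $\Phi$ of degree at most $p$ satisfies $\Phi(B)\psi_t=0$ for $t>0$. Hence $\Phi(z)\sum_t\psi_tz^t$ is a nonzero constant. Since $\psi\in\ell^2$, $\Phi$ has no zero in the closed unit disc. ∎

### S5. Proof of Theorem 4(a)

Write $\zeta=\zeta^{(q)}$ and $Y=\psi*\zeta$. The sources $\pm v*\zeta/\|v\|_2$ give $\rho_p\ge\alpha_p$. If $\zeta$ is first passed through an all-pass filter that aligns the phase of $\hat v$ with that of $\hat\psi$, the source is a weak one, and we get $\rho_p^w\ge\beta_p$.

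For the upper bounds we may assume that $(\zeta,Q)$ is jointly stationary, by taking $\zeta$ and $Q$ conditionally independent given $Y$. The supremum of $E[(\psi*\zeta)_0Q_0]$ over such pairs is 1-Lipschitz in $\psi\in\ell^2$, for every $q$. So are $\alpha_p$ and $\beta_p$. We may therefore assume, after a shift, that $\psi$ is supported in $\{0,\dots,N\}$.

Put $Z_t=\sum_s\psi_sQ_{t+s}$ and $Z=(Z_1,\dots,Z_M)$. By stationarity, $E[Y_0Q_0]=E[\zeta_tZ_t]$ for every $t$.

**Lemma 2.** *Suppose that, for every $M$ and every unit-variance $Q$ in a class, $Z$ has the law of a mean-square convergent sum of independent centered vectors $X_i$ with $\sum_iE\|X_i\|_\infty^2\le aM+b$. Suppose $a$ and $b$ do not depend on $M$ or $Q$. Then $\limsup_{q\to0}\sup E[Y_0Q_0]\le\sqrt a$, where the supremum is over the class and all stationary couplings.*

*Proof.* We have $\sum_iE\|X_i\|_2^2=E\|Z\|_2^2\le V:=M\|\psi\|_1^2$. For $\tau>0$, let $X_i'=X_i\mathbf 1\{\|X_i\|_2\le\tau\}$, $X_i''=X_i-X_i'$ and $W=\sum_i(X_i'-EX_i')$. Then $\sum_iE\|X_i''\|_2\le V/\tau$. Independence gives

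$$E\Big(\sum_i\|X_i''\|_\infty\Big)^2\le aM+b+V^2/\tau^2,\qquad E\|W\|_2^4\le4\tau^2V+3V^2.$$

For any $u>0$,

$$\Big\|\sum_iX_i\Big\|_\infty\le u+\frac{\|W\|_2^2}{4u}+\frac V\tau+\sum_i\|X_i''\|_\infty.$$

Choose $\tau$ and then $u$ large, depending only on $V$. We obtain

$$\big\|(\|Z\|_\infty-u)_+\big\|_{L^2}\le\sqrt{aM+b}+1.$$

This bound involves only the law of $Z$, so it holds under every coupling. The variable $\Gamma=\sum_{t=1}^M|\zeta_t|$ has $E\Gamma=M\sqrt q$ and $E\Gamma^2\le M+M^2q$. Therefore

$$M\,E[Y_0Q_0]\le E[\Gamma\|Z\|_\infty]\le uM\sqrt q+\sqrt{M+M^2q}\,\big(\sqrt{aM+b}+1\big).$$

Divide by $M$, let $q\to0$, and then let $M\to\infty$. ∎

*Sources with i.i.d. innovations.* We first bound the envelope $h_n^*=\sup_{t\ge n}|h_t|$. For fixed $m$, the windows $(h_s,\dots,h_{s+m})$ with $s\ge0$ lie in a subspace of dimension at most $p$. The orthogonal projection onto it has trace at most $p$. So some coordinate $i$ satisfies $x_i^2\le p\|x\|_2^2/(m+1)$ throughout the subspace. Apply this with $m=\lfloor n/2\rfloor$ and $s=n-i$ to get

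$$h_n^2\le\frac p{m+1}\sum_{|t-n|\le m}h_t^2\le3p\sum_{t\ge n/2}\frac{h_t^2}{t+1}.$$

The right side is nonincreasing in $n$. Summing gives $\sum_{n\ge0}(h_n^*)^2\le6p\|h\|_2^2$.

Let the $X_i$ be the contributions of the individual innovations to $Z$. A source contributes through the filter $g_n=\sum_s\psi_sh_{n+s}$. This filter vanishes for $n<-N$ and satisfies $|g_n|\le\alpha_p\|h\|_2$ for all $n$. It also satisfies $|g_n|\le\|\psi\|_1h_n^*$ for $n\ge0$. Separating the windows that start before 0 from the rest,

$$\sum_{n\in\mathbb Z}\ \max_{n\le t<n+M}g_t^2\le\big\{(M+N)\alpha_p^2+6p\|\psi\|_1^2\big\}\|h\|_2^2.$$

Since $\sum_j\operatorname{var}(\eta_j)\|h_j\|_2^2=1$, Lemma 2 applies with $a=\alpha_p^2$.

*Weak sources.* Let $\mathcal G$ be the set of normalized spectra $g=\sigma^2/|\Phi|^2$, where $\sigma=1/\|h\|_2\le1$. Every sequence in $\mathcal G$ has a subsequence along which $\Phi$ and $\sigma$ converge. There are two cases.

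1. The limiting $\Phi$ has no zero on the circle. Then the spectra converge uniformly to a member of $\mathcal G$.
2. It has such a zero. Then Fatou's lemma forces $\sigma\to0$, and the spectra tend to zero locally uniformly off a finite set.

So the weak closure of $\mathcal G$, a compact set of probability measures, contains only members of $\mathcal G$ and finitely supported measures.

Put $f=|\hat\psi|^2$ and fix $\epsilon>0$. For each measure $G$ in this closure there is a strictly positive even trigonometric polynomial $w$ with

$$\int w\cdot\int\frac fw\,dG<\beta_p^2+\epsilon.\tag{S.2}$$

If $G$ has density $g\in\mathcal G$, take $w$ uniformly close to $\sqrt{fg}$ plus a small constant. If $G$ has finite support, take $w$ with integral 1 that is large on the support. Condition (S.2) is weakly open in $G$. Hence finitely many $w$ serve for all $G$; let $n$ bound their degrees.

Let $X_j$ be the contribution of source $j$ to $Z$. It is a window of a process with spectrum $v_jfg_j$, where $g_j\in\mathcal G$, $v_j\ge0$ and $\sum_jv_j=1$. Choose $w$ for $g_j$ as in (S.2). By the Fejér–Riesz theorem, $w=|\hat\chi|^2$ for a real filter $\chi$ supported in $\{0,\dots,n\}$. The process is $\chi$ convolved with a stationary process of variance $v_j\int fg_j/w$, and the window involves at most $M+n$ values of the latter. By Cauchy–Schwarz,

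$$E\|X_j\|_\infty^2\le\|\chi\|_2^2\,(M+n)\,v_j\int\frac{fg_j}w\le(M+n)\,v_j\,(\beta_p^2+\epsilon).$$

Apply Lemma 2 and let $\epsilon\to0$. ∎

### S6. Proof of Theorem 4(b) and (c)

For $R$ in the Hardy space $\mathcal H^2$, put $[R]=\sup_{|z|<1}(1-|z|^2)^{1/2}|R(z)|$. Let $\|\psi\|_*=\sup_{s\in\mathbb Z}\big[\sum_{t\ge0}\psi_{s+t}z^t\big]$.

**Lemma 3.** *We have $\alpha_p(\psi)\le12^p\|\psi\|_*$.*

*Proof.* Let $k_\lambda(z)=(1-|\lambda|^2)^{1/2}/(1-\bar\lambda z)$ and $b_\lambda(z)=(z-\lambda)/(1-\bar\lambda z)$. Then $\|k_\lambda\|_2=1$ and $[k_\lambda]\le1$. Write $R=ak_\lambda+b_\lambda R_1$ with $a=(1-|\lambda|^2)^{1/2}R(\lambda)$ and $R_1\in\mathcal H^2$. We have $|a|\le[R]$ and $[b_\lambda R_1]\le2[R]$.

Where $|b_\lambda|\ge1/2$, this gives $(1-|z|^2)^{1/2}|R_1(z)|\le4[R]$. On the disc $|b_\lambda|\le1/2$, the ratio $(1-|z|^2)/(1-|\lambda|^2)$ lies in $[1/3,3]$. The maximum principle then gives $[R_1]\le12[R]$.

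Iterating at $\lambda_1,\dots,\lambda_p$ yields $R=G+bR_p$, where $b=\prod_ib_{\lambda_i}$ and $\|G\|_2\le12^p[R]$. The $\lambda_i$ are closed under conjugation, so $b\bar H=z^pH$ on the circle. Hence $H\perp b\mathcal H^2$, and $|\langle R,H\rangle|\le12^p[R]\,\|h\|_2$. ∎

*A prescribed spectrum.* Define real sequences $\psi^{(n)}$ by $\hat\psi^{(n)}(\omega)=\sqrt{f(\omega)}\,e^{in\sin\omega}$. By van der Corput's lemma, the Fourier coefficients of $e^{in\sin\omega}$ are uniformly $O(n^{-1/3})$. Approximating $\sqrt f$ in $L^2$ by a trigonometric polynomial shows that $\|\psi^{(n)}\|_\infty\to0$.

For $|z|\le1-d$, the expression defining $\|\psi^{(n)}\|_*$ is at most $\|\psi^{(n)}\|_\infty/d$. For every $z$, $s$ and $n$ it is also at most $\int\sqrt f\,|k_z|$. This integral tends to 0 as $|z|\to1$, because $\|k_z\|_2=1$ and $\|k_z\|_1\to0$. Hence $\|\psi^{(n)}\|_*\to0$. By Lemma 3 and part (a), it suffices to take $n$ large and then $q$ small.

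*Weak mixtures.* Let $\psi^{(n)}$ equal $N^{-1/2}$ at $0,n,\dots,(N-1)n$ and zero elsewhere. As $n\to\infty$, the uniformly bounded functions $|\hat\psi^{(n)}(\omega)|=|\hat\psi^{(1)}(n\omega)|$ converge weak-star to the constant $\int|\hat\psi^{(1)}|$. For $N\ge2$, the Dirichlet kernel bound shows that this constant is $O(N^{-1/2}\log N)$.

The set $\{\sqrt g:g\in\mathcal G\}$ is relatively compact in $L^1$, since in the second case of Section S5 the square roots tend to zero in $L^1$. The weak-star convergence is therefore uniform over this set. As $\int\sqrt g\le1$, we get $\limsup_n\beta_p(\psi^{(n)})\le CN^{-1/2}\log N$. Choose $N$, then $n$, then $q$. This completes part (b).

*Part (c).* Normalize the innovations to unit variance. Some $s$ has $\psi_s^2\ge1/N$, and the source $Q_t=\pm\zeta_{t-s}$ gives $\rho_p^2\ge1/N$.

For the upper bound, let $\psi$ consist of the first $N$ Rudin–Shapiro signs divided by $\sqrt N$. The trigonometric sum of these signs over an aligned dyadic block of length $2^m$ has modulus at most $2^{(m+1)/2}$, because the block is, up to sign, one of the two Rudin–Shapiro polynomials of that length (Rudin, 1959). An interval $I$ is a disjoint union of such blocks with at most two of each length. Hence

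$$\Big|\sum_{t\in I}\psi_te^{it\omega}\Big|\le10\sqrt{|I|/N}.$$

For $|z|=r$, Abel summation and Jensen's inequality give

$$\Big|\sum_{t\ge0}\psi_{s+t}z^t\Big|\le\frac{10}{\sqrt N}(1-r)\sum_{l\ge1}r^{l-1}\sqrt l\le\frac{10}{\sqrt{N(1-r)}}.$$

Thus $\|\psi\|_*^2\le200/N$. Lemma 3 and part (a) finish the proof. ∎

## References

Adamjan, V. M., Arov, D. Z. and Krein, M. G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sbornik* 15.

Bickel, P. J. and Bühlmann, P. (1997). Closure of linear processes. *J. Theoret. Probab.* 10.

Borwein, P. and Erdélyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316.

Bump, D. (2013). *Lie Groups*, 2nd ed. Springer.

Bump, D. and Diaconis, P. (2002). Toeplitz minors. *J. Combin. Theory Ser. A* 97.

Gao, X., Shen, W., Shahbaba, B., Fortin, N. J. and Ombao, H. (2020). Evolutionary state-space model and its application to time-frequency analysis of local field potentials. *Statist. Sinica* 30. arXiv:1610.07271.

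Granados-Garcia, G., Fiecas, M., Shahbaba, B., Fortin, N. J. and Ombao, H. (2022). Brain waves analysis via a non-parametric Bayesian mixture of autoregressive kernels. *Comput. Statist. Data Anal.* 174. arXiv:2102.11971.

Gray, R. M., Neuhoff, D. L. and Shields, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* 3.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Leipus, R., Philippe, A., Puplinskaitė, D. and Surgailis, D. (2014). Aggregation and long memory: recent developments. arXiv:1306.3301.

Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Ann. Statist.* 10.

Lin, V. Ya. and Pinkus, A. (1993). Fundamentality of ridge functions. *J. Approx. Theory* 75.

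Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press.

Robinson, P. M. (1977). The estimation of a nonlinear moving average model. *Stochastic Process. Appl.* 5.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10.

Soto-Vásquez, D., Cuevas-Pacheco, F., Motta, G. and Sobolewska, M. (2026). Decomposing the spectral density function of an ARMA process. arXiv:2610.14384.

Tang, R., Zhang, A. R., Han, Y. and Wu, W. B. (2026). Bandable cumulant tensors: optimal estimation and applications in non-Gaussian data modeling. arXiv:2608.10161.

Vankadara, L. C., Faller, P. M., Hardt, M., Minorics, L., Ghoshdastidar, D. and Janzing, D. (2021). Causal forecasting: generalization bounds for autoregressive models. arXiv:2111.09831.
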